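\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assu}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}[section]
\newtheorem{exam}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\gph}{gph}

\title{Global linear convergence of a distributed splitting method for linearly constrained multi-block weakly convex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
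Hu, Xie, Cai and Han proved that the distributed Douglas-Rachford splitting method (DDRSM) converges linearly on weakly convex multi-block problems under a KKT error bound. Their theorem is local, and it needs the error bound constant to be small relative to the weak convexity modulus. We remove both restrictions by using a long predictor step and a short corrector step for the multiplier. If a penalized objective is bounded below and the stationary points satisfy a separation condition, the resulting parallel method converges linearly from every starting point, for any error bound constant. The KKT residual exceeds $\varepsilon$ at only $O(\log(1/\varepsilon))$ iterations, and an adaptive version needs no knowledge of the error bound. No smooth block, range condition, constraint qualification or compactness is assumed. The separation condition follows from the step size condition of Hu et al., and it holds for all piecewise linear-quadratic problems. Examples show that DDRSM itself can diverge under our assumptions and that the separation condition cannot be dropped.
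\end{abstract}

\noindent\textbf{Keywords:} multi-block problems, weak convexity, parallel splitting, error bound, global linear convergence

\noindent\textbf{MSC:} 90C26, 90C30, 65K10

\section{Introduction}

This paper is concerned with the separable problem
\begin{equation}\label{P0}
\min_{x_1,\dots,x_m}\Big\{\sum_{i=1}^m f_i(x_i)\ \Big|\ \sum_{i=1}^m A_ix_i=b,\quad x_i\in\X_i,\quad i=1,\dots,m\Big\}.
\end{equation}
Each $f_i:\R^{n_i}\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and $c$-weakly convex with $c>0$, and each $\X_i$ is nonempty, closed and convex. We write $f(x)=\sum_if_i(x_i)$, $A=(A_1,\dots,A_m)$ and $\X=\X_1\times\dots\times\X_m\subseteq\R^n$.

For feasible descent methods, Luo and Tseng \cite{LT} showed that linear convergence needs no convexity: an error bound with any constant suffices, provided that stationary points with different values are separated. Methods based on the augmented Lagrangian, such as the alternating direction method of multipliers (ADMM), are harder to analyze, because each multiplier update increases the merit function. The increase is usually controlled through a smooth block whose matrix has a large enough range \cite{WYZ}. Linear rates under error bounds were obtained by Jia \emph{et al.} \cite{JGCH} for ADMM and, with such a smooth block, by Zhu \emph{et al.} \cite{ZZZ} for a parallel method. Zeng \emph{et al.} \cite{ZYZ} combine an implicit Lipschitz property of the subgradients with the Kurdyka-\L ojasiewicz (KL) property. Zhang and Luo \cite{ZL1,ZL2} treat smooth objectives over polyhedra and prove a linear rate for quadratic programs; see also \cite{HTP}. Local linear rates with nonunique multipliers are known under second-order sufficient conditions \cite{FS,HS}.

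The closest recent result is due to Lin \emph{et al.} \cite{LYCM}. They prove linear convergence of two-block ADMM with two nonsmooth blocks, assuming a Lipschitz block, bounded level sets, KL exponent $1/2$, and a subtransversality condition on the subdifferential graphs.

Operator splitting offers another route. Evens \emph{et al.} \cite{EPLP} prove linear convergence of Douglas-Rachford splitting under metric subregularity and a weak Minty condition, which limits the amount of nonmonotonicity. For convex instances of \eqref{P0}, He and Han \cite{HH} introduced the distributed Douglas-Rachford splitting method (DDRSM). Given $\xi\in\partial f(x)$ and a multiplier $\lambda$, put $w=(x+\beta\xi,\lambda)$ and
\[
e_\lambda=\beta(Ax-b),\qquad \bar\lambda=\lambda-e_\lambda,\qquad \bar e=x-P_\X\big(x-\beta(\xi-A^\top\bar\lambda)\big),\qquad E_\beta(w)=(\bar e,e_\lambda).
\]
With a relaxation $\rho\in(0,2)$ and an explicit step length $\alpha_k>1/2$, DDRSM reads
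\begin{equation}\label{DDRSM}
w^{k+1}=w^k-\rho\alpha_kd_\beta(w^k),\qquad d_\beta(w)=(\bar e,\ e_\lambda-\beta A\bar e).
\end{equation}
Hu, Xie, Cai and Han \cite{HXCH} extended it to the weakly convex case under the error bound
\begin{equation}\label{EB0}
\dist(w,W^*)\le\tau\|E_\beta(w)\|\qquad\text{whenever }\|E_\beta(w)\|\le\bar\delta,
\end{equation}
where $W^*=\{w\mid E_\beta(w)=0\}$ corresponds to the KKT points. Their Theorems 4.1 and 4.2 give linear convergence when $\rho$ is small, the iterates have reached the region where \eqref{EB0} applies, and\footnote{The statement in \cite{HXCH} has $c$ in place of $c/(1-2\beta c)$, but the proof uses \eqref{small}. Likewise, \eqref{EB0} is the form in which the error bound is used there.}
\begin{equation}\label{small}
\beta c<\frac12,\qquad \frac{2\beta c\tau^2}{1-2\beta c}<2-\beta\|A\|.
\end{equation}
Since $E_\beta$ shrinks with $\beta$, the constant $\tau$ grows as $\beta$ decreases. Thus \eqref{small} restricts the problem, and not only the step size. In fact DDRSM diverges for all admissible $\beta$ and $\rho$ on $\min\{-x^2/2\mid x=0\}$, where the error bound holds (Example \ref{ex1}).

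We show that these restrictions disappear when the predictor and the corrector of the multiplier are given different step sizes. Each iteration still evaluates every $\prox_{f_i}$ and every $P_{\X_i}$ once, in parallel.
\begin{itemize}
\item Under \eqref{EB0} with \emph{arbitrary} $\tau$ and $\bar\delta$, a separation condition, and a lower bound on a penalized objective, the whole primal-dual sequence converges linearly from \emph{any} starting point. The KKT residual exceeds $\varepsilon$ at only $O(\log(1/\varepsilon))$ iterations (Theorem \ref{thm:main}). The same holds for an adaptive version that uses only $c$ and $\|A\|$ (Theorem \ref{thm:adapt}).
\item The separation condition follows from \eqref{EB0} and \eqref{small}. Given the error bound and separated stationary values, it is also strictly weaker than the uniform form of the subtransversality condition of \cite{LYCM} (Proposition \ref{prop:sep} and Example \ref{ex2}). It cannot be dropped (Example \ref{ex3}).
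\item The error bound and the separation condition are automatic for all piecewise linear-quadratic problems and for almost all semialgebraic ones (Corollary \ref{cor}).
\end{itemize}
The lower bound is our only hypothesis without a counterpart in \cite{HXCH}. It replaces the assumption that the iterates come close to the KKT set. The results of \cite{LYCM} also cover nonconvex sets and problems without an error bound, which we do not treat.

Section 2 collects notation and reformulates the problem. Section 3 states the algorithms, and Section 4 proves their convergence. Section 5 examines the assumptions, and Section 6 concludes.

\section{Preliminaries}

All norms are Euclidean or spectral, and $\iota_\X$ and $\mathcal N_\X$ denote the indicator function and the normal cone of $\X$. A proper lower semicontinuous function $F$ is \emph{$c$-weakly convex} if $F+\frac c2\|\cdot\|^2$ is convex. Its subdifferential then has a closed graph and convex values, and
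\begin{equation}\label{wc}
F(v)\ge F(u)+\ip{\zeta}{v-u}-\tfrac c2\|v-u\|^2\qquad\text{for all }\zeta\in\partial F(u)\text{ and all }v.
\end{equation}
Adding two such inequalities gives \emph{weak monotonicity}: $\ip{\zeta-\zeta'}{u-u'}\ge-c\|u-u'\|^2$ for $\zeta\in\partial F(u)$ and $\zeta'\in\partial F(u')$. If $\beta c<1$, every vector has a unique representation $u+\beta\zeta$ with $\zeta\in\partial F(u)$, and the map $\prox_{\beta F}:u+\beta\zeta\mapsto u$ is Lipschitz with constant $(1-\beta c)^{-1}$. See \cite{RW} for these facts.

\subsection{An equivalent formulation of problem \eqref{P0} and of the error bound}

We work with the general problem
\begin{equation}\label{P}
\min_u\{F(u)\mid r(u):=Bu-q=0\},\qquad\|B\|\le1.
\end{equation}
Problem \eqref{P0} takes this form with
\begin{equation}\label{lift}
u=(x,y),\qquad F(u)=f(x)+\iota_\X(y),\qquad r(u)=\tfrac1a(Ax-b,\ x-y),\qquad a=\sqrt{\|A\|^2+2}.
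\end{equation}
In this case we write the multiplier as $\mu=a(\lambda,\nu)$, so that $B^\top\mu=(A^\top\lambda+\nu,-\nu)$.

The KKT set, the multiplier sets and the stationary set of \eqref{P} are
\[
Z=\{(u,\mu)\mid B^\top\mu\in\partial F(u),\ r(u)=0\},\quad \Lambda(u)=\{\mu\mid(u,\mu)\in Z\},\quad S=\{u\mid\Lambda(u)\ne\emptyset\}.
\]
The set $Z$ is closed, and \eqref{wc} gives
\begin{equation}\label{valS}
|F(u)-F(u')|\le\tfrac c2\|u-u'\|^2\qquad\text{for all }u,u'\in S.
\end{equation}
The KKT residual is $\res(u,\mu)=\big(\dist^2(B^\top\mu,\partial F(u))+\|r(u)\|^2\big)^{1/2}$.

\begin{lem}\label{lem:equiv}
Let $\beta c<1$, and let \eqref{P} be given by \eqref{lift}. Then \eqref{EB0} holds for some $\tau,\bar\delta>0$ if and only if, for some $\kappa,\delta>0$,
\begin{equation}\label{EB}
\dist((u,\mu),Z)\le\kappa\res(u,\mu)\qquad\text{whenever }\res(u,\mu)\le\delta.
\end{equation}
\end{lem}

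\begin{proof}
Here $C$ denotes constants that depend on $\beta$, $c$ and $\|A\|$. The vector $w$ and the triple $(x,\xi,\lambda)$ are Lipschitz functions of each other. The points of $W^*$ correspond to those of $Z$ through $y=x$ and $\nu=\xi-A^\top\lambda$.

Let $(\xi,\xi_\X)\in\partial F(u)$. Since $y=P_\X(y+\beta\xi_\X)$ and $P_\X$ is nonexpansive,
\begin{equation}\label{Eres}
\|E_\beta(w)\|\le\beta\|\xi-A^\top\lambda+\xi_\X\|+C\|r(u)\|.
\end{equation}
The vector $\xi-A^\top\lambda+\xi_\X$ is the sum of the two blocks of $(\xi,\xi_\X)-B^\top\mu$. Choose $(\xi,\xi_\X)$ nearest to $B^\top\mu$. Then $\|E_\beta(w)\|$, $\|y-x\|$ and $\|\nu-\xi+A^\top\lambda\|$ are at most $C\res(u,\mu)$, so \eqref{EB0} implies \eqref{EB}.

Conversely, given $w$, put $y=x-\bar e$, $\nu=\xi-A^\top\lambda$ and $\xi_\X=\bar e/\beta-\xi+A^\top\bar\lambda\in\mathcal N_\X(y)$. Then $(\xi,\xi_\X)-B^\top\mu=(0,\bar e/\beta-A^\top e_\lambda)$, so $\res(u,\mu)\le C\|E_\beta(w)\|$. The linear map $(u,\mu)\mapsto(x+\beta(A^\top\lambda+\nu),\lambda)$ sends this pair to $w$ and sends $Z$ onto $W^*$. Hence \eqref{EB} implies \eqref{EB0}.
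\end{proof}

\section{A distributed splitting method for weakly convex problems}

The following assumptions are in force in Sections 3 and 4.

\begin{assu}\label{A1}
The function $F$ is proper, lower semicontinuous and $c$-weakly convex with $c>0$, and $Z\ne\emptyset$.
\end{assu}

\begin{assu}\label{A2}
For some $\gamma_0\ge0$, the function $F+\frac{\gamma_0}2\|r(\cdot)\|^2$ is bounded below. After adding a constant to $F$, we take it to be nonnegative.
\end{assu}

For \eqref{lift}, Assumption \ref{A2} holds if $f$ is bounded below. By \eqref{wc}, it also holds if $\X$ is bounded.

\begin{algo}[Fixed parameters]\label{alg1}
Choose $\gamma>c$, $s>0$ and any $(u^0,\mu^0)$. For $k=1,2,\dots$, compute
\[
\bar\mu^{k-1}=\mu^{k-1}-\gamma\, r(u^{k-1}),\qquad
u^k=\prox_{F/\gamma}\big(u^{k-1}+\tfrac1\gamma B^\top\bar\mu^{k-1}\big),\qquad
\mu^k=\mu^{k-1}-s\,r(u^k).
\]
\end{algo}

\begin{remark}
For \eqref{lift}, write $\bar\mu^{k-1}=a(\bar\lambda,\bar\nu)$. The proximal step consists of the independent updates
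\[
x_i^k=\prox_{f_i/\gamma}\big(x_i^{k-1}+\tfrac1\gamma(A_i^\top\bar\lambda+\bar\nu_i)\big),\qquad y_i^k=P_{\X_i}\big(y_i^{k-1}-\tfrac1\gamma\bar\nu_i\big),\qquad i=1,\dots,m.
\]
If $\X=\R^n$, the variables $y$ and $\nu$ can be omitted. The $x$-update then has the same form as that of \eqref{DDRSM} with $\rho\alpha_k=1$. DDRSM uses one parameter $\beta$ in the predictor, the proximal step and the corrector, whereas we use $\gamma$, $1/\gamma$ and $s$, and evaluate the corrector at the new point.

The iteration itself is classical. It is the linearized augmented Lagrangian method \cite{CZ}, and it is related to \cite{CT,DLPY}. Short dual steps were combined with error bounds by Hong and Luo \cite{HL} for convex problems, and by Zhang and Luo \cite{ZL1} together with an averaged proximal center. Our contribution is the analysis in the regime $1/\gamma\ll s\ll1$, where no such center is needed.
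\end{remark}

For $k\ge1$, set $g^k=\gamma(u^{k-1}-u^k)$, $r^k=r(u^k)$, $R_k=(\|g^k\|^2+\|r^k\|^2)^{1/2}$ and
\[
D_k=\frac{\|g^k\|^2}{4\gamma}+\frac s2\|r^k\|^2,\qquad P_k=\frac{\|g^k\|^2}{8\gamma}-\frac{3s}2\|r^k\|^2,\qquad Q_k=R_k^2+2\gamma\|r^k\|^2.
\]
These computable quantities allow the parameters to be found automatically.

\begin{algo}[Adaptive parameters]\label{alg2}
Choose any $(u^0,\mu^0)$ and set $\omega=\max\{2,2\sqrt c\}$.
\begin{enumerate}
\item Set $\gamma=\omega^2$, $s=1/\omega$ and $N=\lceil\gamma\rceil$. Perform $N$ iterations of Algorithm \ref{alg1} from $(u^0,\mu^0)$, and set $T_N=Q_N$.
\item For $k=N+1,N+2,\dots$, perform iteration $k$ and set $T_k=\min\{Q_k,\ T_{k-1}+P_k\}$. If $T_k<0$ or $\sum_{j=N+1}^kD_j>\omega$, double $\omega$ and return to Step 1.
\end{enumerate}
\end{algo}

\section{Convergence analysis for weakly convex problems}

\begin{assu}[Error bound condition]\label{A3}
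Inequality \eqref{EB} holds for some $\kappa\ge1$ and $\delta>0$.
\end{assu}

\begin{assu}[Separation condition]\label{A4}
There are $\sigma,K>0$ such that, for all $u,u'\in S$ with $\|u-u'\|\le\sigma$,
\begin{enumerate}
\item[(i)] $F(u)=F(u')$;
\item[(ii)] $\dist(\mu',\Lambda(u))\le K\|u-u'\|$ for every $\mu'\in\Lambda(u')$.
\end{enumerate}
\end{assu}

\begin{remark}
By Lemma \ref{lem:equiv}, Assumption \ref{A3} is the error bound of \cite{HXCH}. Assumption \ref{A4}(i) is the separation of isocost surfaces of \cite{LT}, and (ii) is its analogue for multipliers. Both concern the set $Z$ only, and both are trivial when $S$ is finite. The sets $\Lambda(u)$ may be unbounded, and $S$ may contain saddle points.
\end{remark}

Fix $(u^\circ,\mu^\circ)\in Z$ and an arbitrary radius $\varrho>0$, and let $\|(u^0,\mu^0)-(u^\circ,\mu^\circ)\|\le\varrho$. In this section, $C$ denotes positive constants that depend only on
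\begin{equation}\label{data}
c,\quad\gamma_0,\quad\kappa,\quad\delta,\quad\sigma,\quad K,\quad F(u^\circ),\quad\|\mu^\circ\|,\quad\varrho.
\end{equation}
In particular, they do not depend on $\gamma$, $s$, $k$ or the dimensions. We always assume
\begin{equation}\label{par}
\gamma\ge\max\{4,4c\},\qquad 1/\gamma\le s\le1,
\end{equation}
and we put $\theta=s/\gamma\le1/4$. The definitions give
\begin{equation}\label{RD}
R_k^2\le4\gamma D_k=4sD_k/\theta,\qquad 2\gamma\|r^k\|^2\le4D_k/\theta.
\end{equation}
Finally, let $L(u,\mu)=F(u)-\ip{\mu}{r(u)}+\frac\gamma2\|r(u)\|^2$, $L_k=L(u^k,\mu^k)$ and $\tilde\mu^k=\mu^{k-1}-\gamma r^k$.

We need five lemmas. The first describes one iteration.

\begin{lem}\label{lem:step}
Let $k\ge1$, $(u^*,\mu^*)\in Z$ and $t=\|u^k-u^*\|$. Then $\res(u^k,\tilde\mu^k)\le R_k$, and
\begin{gather}
L_k-s\|r^k\|^2=L(u^k,\mu^{k-1})\le L_{k-1}-\tfrac3{8\gamma}\|g^k\|^2,\label{desc}\\
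-\tfrac1{2\gamma}\|\mu^k-\mu^*\|^2-\tfrac c2t^2\le L_k-F(u^*)\le\|g^k\|t+\tfrac c2t^2,\label{val}\\
\|\mu^k-\mu^*\|^2\le\|\mu^{k-1}-\mu^*\|^2-s(2\gamma-s)\|r^k\|^2+2s\big(\|g^k\|t+ct^2\big).\label{fej}
\end{gather}
\end{lem}

\begin{proof}
Let $G=I-B^\top B$, so that $0\preceq G\preceq I$. The proximal step is equivalent to $g^k+B^\top\bar\mu^{k-1}\in\partial F(u^k)$. Since $\bar\mu^{k-1}=\tilde\mu^k-Bg^k$, this reads
\begin{equation}\label{opt}
Gg^k+B^\top\tilde\mu^k\in\partial F(u^k),
\end{equation}
which gives the bound on the residual. Put $h=u^{k-1}-u^k=g^k/\gamma$. Applying \eqref{wc} to \eqref{opt} and expanding the quadratic part of $L$, we get
\[
L_{k-1}-L(u^k,\mu^{k-1})\ge\ip{Gg^k}{h}+\tfrac\gamma2\|Bh\|^2-\tfrac c2\|h\|^2\ge\tfrac{\gamma-c}2\|h\|^2.
\]
This proves \eqref{desc}. Next, \eqref{wc} at $u^*$ and at $u^k$ yields
\begin{equation}\label{two}
-\tfrac c2t^2\le F(u^k)-F(u^*)-\ip{\mu^*}{r^k}\le\ip{Gg^k}{u^k-u^*}+\ip{\tilde\mu^k-\mu^*}{r^k}+\tfrac c2t^2.
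\end{equation}
Add $\ip{\mu^*-\mu^k}{r^k}+\frac\gamma2\|r^k\|^2$ throughout. Completing the square on the left, and using $\tilde\mu^k-\mu^k=-(\gamma-s)r^k$ on the right, gives \eqref{val}. Finally,
\begin{equation}\label{id}
2s\ip{\tilde\mu^k-\mu^*}{r^k}=\|\mu^{k-1}-\mu^*\|^2-\|\mu^k-\mu^*\|^2-s(2\gamma-s)\|r^k\|^2,
\end{equation}
and $\ip{\tilde\mu^k-\mu^*}{r^k}\ge-\|g^k\|t-ct^2$ by \eqref{two}. This proves \eqref{fej}.
\end{proof}

Let $\delta_0=\min\{\delta,\sigma/(8\kappa)\}$. Call an index $k\ge1$ \emph{near} if $R_k\le\delta_0$, and \emph{far} otherwise. For near $k$, let $(\hat u^k,\hat\mu^k)$ be a point of $Z$ nearest to $(u^k,\tilde\mu^k)$. Assumption \ref{A3} gives
\begin{equation}\label{near}
\begin{gathered}
\|u^k-\hat u^k\|\le\kappa R_k,\qquad\|u^{k-1}-\hat u^k\|\le2\kappa R_k\le\sigma/4,\\
\max\{\|\mu^{k-1}-\hat\mu^k\|,\ \|\mu^k-\hat\mu^k\|\}\le\gamma\|r^k\|+\kappa R_k.
\end{gathered}
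\end{equation}
By \eqref{desc}, for any numbers $T_k$ and $\Phi_k:=L_k+T_k$,
\begin{equation}\label{Phi}
T_k\le T_{k-1}+P_k\quad\Longrightarrow\quad\Phi_k\le\Phi_{k-1}-D_k.
\end{equation}
The second lemma reduces the analysis to finding such numbers in $[0,Q_k]$. Part (i) is a global form of the usual KL length estimate \cite{AB}.

\begin{lem}\label{lem:count}
Let $1\le k_0\le k_1\le\infty$, $I=\{k\in\mathbb N\mid k_0<k\le k_1\}$ and $\Delta\ge1$. Suppose that $\sum_{k\in I}D_k\le\Delta$, and that $0\le T_k\le\min\{Q_k,T_{k-1}+P_k\}$ for all $k\in I$. Then:
\begin{enumerate}
\item[(i)] $\sum_{k\in I}\sqrt{\theta D_k}\le C\Delta^{3/2}$.
\item[(ii)] For each $\varepsilon>0$, at most $C\Delta\theta^{-1}\log(2+\Delta/\varepsilon^2)$ indices $k\in I$ have $R_k>\varepsilon$.
\item[(iii)] If $k_1=\infty$, then $(u^k,\mu^k)$ converges to a point of $Z$, with error $O\big((1+\theta/M)^{-k/2}\big)$, where $M=4+2s(2+2\kappa+c\kappa^2)$.
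\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{RD}, a far index satisfies $\theta\le4D_k/\delta_0^2$. Hence $I$ contains at most $C\Delta/\theta$ far indices, and they contribute at most $C\Delta$ to the sum in (i).

Let $k<k'$ be consecutive near indices in $I$ with $F(\hat u^k)\ne F(\hat u^{k'})$. Then $\|\hat u^k-\hat u^{k'}\|>\sigma$ by Assumption \ref{A4}(i), so $\|u^{k'-1}-u^k\|>\sigma/2$ by \eqref{near}. Each $j$ with $k<j<k'$ is far, and therefore
\[
\|u^j-u^{j-1}\|\le R_j^2/(\gamma\delta_0)\le4D_j/\delta_0.
\]
Thus $\sum_{k<j<k'}D_j\ge\sigma\delta_0/8$. It follows that, along the near indices in $I$, the value $F(\hat u^k)$ changes at most $C\Delta$ times.

For near $k\in I$, we combine \eqref{val}, \eqref{near}, \eqref{RD} and $0\le T_k\le Q_k$ to obtain
\begin{equation}\label{loj}
-CD_k/\theta\le\Phi_k-F(\hat u^k)\le MD_k/\theta.
\end{equation}
Fix a value $z_0$, and let $I_0$ be the set of near $k\in I$ with $F(\hat u^k)=z_0$ and $D_k>0$. By \eqref{Phi}, the intervals $(\Phi_k,\Phi_k+D_k)$, $k\in I_0$, are disjoint. Their total length is at most $\Delta$. By \eqref{loj}, there is a constant $C_1$ such that $|z-z_0|\le C_1D_k/\theta$ on the $k$th interval. Therefore, for any nonincreasing function $\chi\ge0$,
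\[
\sum_{k\in I_0}D_k\,\chi(C_1D_k/\theta)\le\sum_{k\in I_0}\int_{\Phi_k}^{\Phi_k+D_k}\chi(|z-z_0|)\,dz\le2\int_0^\Delta\chi(z)\,dz.
\]
Taking $\chi(z)=z^{-1/2}$ and summing over the at most $C\Delta$ values $z_0$ proves (i). Now take $\chi(z)=1/(z+\varepsilon^2)$. If $R_k>\varepsilon$, then $\varepsilon^2\le4D_k/\theta$, so the $k$th term on the left is at least $\theta/(C_1+4)$. This proves (ii).

If $k_1=\infty$, then all large $k$ are near and share one value $z_0$. Since $D_k\to0$, \eqref{loj} shows that $\Phi_k$ decreases to $z_0$ and that $\Phi_k-z_0\le(M/\theta)(\Phi_{k-1}-\Phi_k)$. Hence $\Phi_k-z_0$ and $D_k$ are $O((1+\theta/M)^{-k})$. The increments of $(u^k,\mu^k)$ are $O(\sqrt{D_k})$, so the sequence converges at the stated rate. Its limit lies in $Z$ by \eqref{near}.
\end{proof}

The third lemma takes the place of a constraint qualification.

\begin{lem}\label{lem:mult}
Every $u^*\in S$ has a multiplier $\mu^*\in\Lambda(u^*)$ with $\|\mu^*\|\le C(1+F(u^*))$.
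\end{lem}

\begin{proof}
Let $\mu^*$ have least norm in $\Lambda(u^*)$, and put $\epsilon=c\delta_0/(2c+1)$. We may assume $\|\mu^*\|>\epsilon$. Set $\alpha=\epsilon/\|\mu^*\|$ and $\mu'=(1-\alpha)\mu^*$, so that $\dist(\mu',\Lambda(u^*))=\epsilon$. The function
\[
\psi(\mu)=\min_u\big\{F(u)+c\|u-u^*\|^2-\ip{\mu}{r(u)}+\tfrac{\gamma_0}2\|r(u)\|^2\big\}
\]
is concave, with $\psi(\mu^*)=F(u^*)$ and $\psi(0)\ge0$.

Let $v$ be the minimizer for $\mu'$, and put $t=\|v-u^*\|$ and $\pi=\mu'-\gamma_0r(v)$. Then $B^\top\pi-2c(v-u^*)\in\partial F(v)$ and $\|r(v)\|\le t$. Weak monotonicity gives $ct^2\le\ip{\pi-\mu^*}{r(v)}\le\epsilon t$. Thus $\res(v,\pi)\le(2c+1)t\le\delta_0$, and some $(\hat u,\hat\mu)\in Z$ lies within $\kappa(2c+1)t$ of $(v,\pi)$. Since $\|\hat u-u^*\|\le\sigma$, Assumption \ref{A4}(ii) gives
\[
\epsilon\le\|\mu'-\pi\|+\|\pi-\hat\mu\|+K\|\hat u-u^*\|\le Ct.
\]
The objective that defines $\psi$ is $c$-strongly convex in $u$, so $\psi(\mu')\le F(u^*)-\frac c2t^2$. Concavity gives $\psi(\mu')\ge(1-\alpha)F(u^*)$. Hence $\alpha F(u^*)\ge\frac c2t^2\ge1/C$, that is, $\|\mu^*\|\le CF(u^*)$.
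\end{proof}

At an infeasible starting point, $L_0$ may be of order $\gamma$ or infinite. The fourth lemma shows that the iteration corrects this by itself.

\begin{lem}\label{lem:start}
There is an index $1\le k_0\le\lceil\gamma\rceil$ with $L_{k_0}\le C$ and $\|\mu^{k_0}\|^2\le C\gamma s$.
\end{lem}

\begin{proof}
Put $t_k=\|u^k-u^\circ\|$ and $H_k=\gamma t_k^2+\|\mu^k-\mu^\circ\|^2/s$, so that $H_0\le\gamma\varrho^2$. Since $\|u^k-u^\circ\|_G^2=t_k^2-\|r(u^k)\|^2$, we have
\[
\ip{Gg^k}{u^k-u^\circ}\le\tfrac\gamma2\big(\|u^{k-1}-u^\circ\|_G^2-\|u^k-u^\circ\|_G^2\big)\le\tfrac\gamma2\big(t_{k-1}^2-t_k^2+\|r^k\|^2\big).
\]
Together with \eqref{two} and \eqref{id}, this gives
\begin{equation}\label{ell}
-\tfrac c2t_k^2\le\ell_k:=F(u^k)-F(u^\circ)-\ip{\mu^\circ}{r^k}+\tfrac{\gamma-s}2\|r^k\|^2\le\tfrac12(H_{k-1}-H_k)+\tfrac c2t_k^2.
\end{equation}
Hence $(1-2c/\gamma)H_k\le H_{k-1}$, and so $H_k\le e^{4ck/\gamma}H_0\le C\gamma$ for $k\le\lceil\gamma\rceil$. For these $k$ we obtain $t_k\le C$ and $\|\mu^k-\mu^\circ\|^2\le C\gamma s$. As $\gamma s\ge1$, also $\|\mu^k\|^2\le C\gamma s$.

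Averaging \eqref{ell} over $1\le k\le\lceil\gamma\rceil$ gives an index $k_0$ with $\ell_{k_0}\le C$. The first inequality in \eqref{two} then shows that $\gamma\|r^{k_0}\|^2\le C$. Therefore
\[
L_{k_0}=\ell_{k_0}+F(u^\circ)+\ip{\mu^\circ-\mu^{k_0}}{r^{k_0}}+\tfrac s2\|r^{k_0}\|^2\le C.\qedhere
\]
\end{proof}

The last lemma is the main step. It pays for the dual ascent with the weighted distance
\[
V_k=\min_{(u^*,\mu^*)\in Z}\Big\{\sqrt s\,\|u^k-u^*\|^2+\frac1\gamma\|\mu^k-\mu^*\|^2\Big\}.
\]
Put $\eta=\sqrt s\,\sigma^2/4$. From now on we assume
\begin{equation}\label{window}
s\le1/\omega,\qquad\gamma s\ge\omega.
\end{equation}
The phrase ``for large $\omega$'' means for all $\omega$ above a threshold that depends only on \eqref{data}. For large $\omega$, \eqref{window} implies \eqref{par}.

\begin{lem}\label{lem:key}
For large $\omega$, if $k\ge1$ and $V_{k-1}<\eta$, then $V_k\le V_{k-1}+P_k$.
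\end{lem}

\begin{proof}
Let $(u^*,\mu^*)$ attain $V_{k-1}$. Put $t_0=\|u^{k-1}-u^*\|<\sigma/2$ and $t=\|u^k-u^*\|\le t_0+\|g^k\|/\gamma$. We claim that
\begin{equation}\label{claim}
\sqrt s\,t\le C\big(\sqrt s\,\|g^k\|+\|r^k\|\big).
\end{equation}
If $k$ is far, this follows from $t_0\le\sigma R_k/(2\delta_0)$. Let $k$ be near, and put
\[
\hat t=\|u^{k-1}-\hat u^k\|,\qquad e=\|\mu^{k-1}-\mu^*\|,\qquad\hat e=\dist(\mu^{k-1},\Lambda(\hat u^k)).
\]
Since $\|u^*-\hat u^k\|\le t_0+\hat t\le\sigma$, Assumption \ref{A4}(ii) gives $\hat e-e\le K(t_0+\hat t)$. If $t_0>\hat t$, the minimality of $(u^*,\mu^*)$ forces $\hat e>e$, and
\[
\sqrt s\,(t_0^2-\hat t^{\,2})\le\frac{\hat e^2-e^2}\gamma\le\frac{2K\hat e}\gamma(t_0+\hat t).
\]
In every case, therefore, $\sqrt s\,t_0\le\sqrt s\,\hat t+2K\hat e/\gamma$. By \eqref{near}, the right-hand side is at most
\[
2\kappa\sqrt s\,R_k+2K\|r^k\|+2K\kappa R_k/\gamma.
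\]
Since $1/\gamma\le\sqrt s\le1$, this proves \eqref{claim}.

Now use $(u^*,\mu^*)$ as a candidate for $V_k$. By \eqref{fej}, the inequality $t^2-t_0^2\le2t\|g^k\|/\gamma$, and \eqref{claim},
\begin{align*}
V_k-V_{k-1}&\le-\tfrac74s\|r^k\|^2+\tfrac2\gamma\big((\sqrt s+s)\,t\|g^k\|+cst^2\big)\\
&\le-\tfrac74s\|r^k\|^2+\tfrac C\gamma\big(\sqrt s\,\|g^k\|^2+\|g^k\|\|r^k\|+\|r^k\|^2\big)\\
&\le\Big(\frac1{16}+C\sqrt s\Big)\frac{\|g^k\|^2}\gamma-\Big(\frac74-\frac C{\gamma s}\Big)s\|r^k\|^2.
\end{align*}
For large $\omega$, this is at most $P_k$.
\end{proof}

\begin{thm}\label{thm:main}
Let Assumptions \ref{A1}--\ref{A4} hold, and let $\varrho>0$ be arbitrary. There are constants $\omega_0$ and $C$, depending only on \eqref{data}, with the following property. Suppose that
\[
s\le1/\omega_0,\qquad\gamma s\ge\omega_0,
\]
and that Algorithm \ref{alg1} starts within distance $\varrho$ of $(u^\circ,\mu^\circ)$. Then $(u^k,\mu^k)$ converges to a KKT pair $(u^\infty,\mu^\infty)$, and
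\[
\|(u^k,\mu^k)-(u^\infty,\mu^\infty)\|=O\Big(\Big(1+\frac s{5\gamma}\Big)^{-k/2}\Big)\qquad\text{as }k\to\infty.
\]
Moreover, for every $\varepsilon>0$,
\[
\#\{k\ge1\mid\res(u^k,\tilde\mu^k)>\varepsilon\}\le C\,\frac\gamma s\,\log\Big(2+\frac1\varepsilon\Big).
\]
\end{thm}

\begin{proof}
Assume \eqref{window}, and put $T_k=\min\{V_k,\eta\}$. For large $\omega$ we have $\eta\le\min\{1,\delta_0^2\}$, $(\sqrt s+2/\gamma)\kappa^2\le1$ and $\gamma\ge2\gamma_0$. Then
\begin{equation}\label{TQ}
0\le T_k\le Q_k\qquad\text{for all }k\ge1.
\end{equation}
Indeed, $\eta\le R_k^2$ for far $k$, while for near $k$, \eqref{near} gives $V_k\le(\sqrt s+2/\gamma)\kappa^2R_k^2+2\gamma\|r^k\|^2$.

Let $k_0$ be given by Lemma \ref{lem:start}. We prove by induction on $k\ge k_0$ that
\begin{equation}\label{ind}
T_j\le T_{j-1}+P_j\quad(k_0<j\le k),\qquad\|\mu^j\|^2\le\gamma\eta/16\quad(k_0\le j\le k).
\end{equation}
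For $k=k_0$ and large $\omega$, this follows from $\|\mu^{k_0}\|^2\le C\gamma s$. Let $k>k_0$, and assume \eqref{ind} for $k-1$. No constant below depends on $k$, so one threshold for $\omega$ serves for all $k$.

\emph{Step 1: a priori bounds.} Let $k_0<j\le k$. By \eqref{Phi}, $L_{j-1}\le\Phi_{k_0}\le C$. By \eqref{desc}, Assumption \ref{A2} and the induction hypothesis,
\[
C\ge L(u^j,\mu^{j-1})\ge\tfrac\gamma4\|r^j\|^2-\|\mu^{j-1}\|\|r^j\|\ge\tfrac\gamma8\|r^j\|^2-1.
\]
Hence $\gamma\|r^j\|^2\le C$ and $-1\le L_j\le C$. If $j$ is near, then \eqref{val} and \eqref{near} give $F(\hat u^j)\le C$. In that case Lemma \ref{lem:mult} provides $\check\mu^j\in\Lambda(\hat u^j)$ with $\|\check\mu^j\|\le C$.

\emph{Step 2: $T_k\le T_{k-1}+P_k$.} If $V_{k-1}<\eta$, this follows from Lemma \ref{lem:key}. Suppose that $V_{k-1}\ge\eta$. If $k$ were near, the candidate $(\hat u^k,\check\mu^k)$ would give
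\[
V_{k-1}\le\eta/4+\eta/8+C/\gamma<\eta
\]
for large $\omega$, because $1/\gamma\le s/\omega$. So $k$ is far. For large $\omega$ we then have $\|g^k\|^2\ge\delta_0^2-C/\gamma\ge\delta_0^2/2$, and hence $\gamma P_k\ge\delta_0^2/16-Cs\ge0$. Thus $T_k\le\eta=T_{k-1}\le T_{k-1}+P_k$.

\emph{Step 3: $\|\mu^k\|^2\le\gamma\eta/16$.} By Steps 1 and 2 and \eqref{Phi},
\begin{equation}\label{sumD}
\sum_{j=k_0+1}^kD_j\le\Phi_{k_0}-\Phi_k\le C.
\end{equation}
Lemma \ref{lem:count}(i) therefore gives $\sum_{j=k_0+1}^k\sqrt{\theta D_j}\le C$. We next show that
\begin{equation}\label{incr}
\|\mu^j\|^2-\|\mu^{j-1}\|^2\le Cs\big(R_j^2+\|r^j\|\big)\qquad(k_0<j\le k).
\end{equation}
For far $j$, the left-hand side is at most $2s\|\mu^{j-1}\|\|r^j\|+s^2\|r^j\|^2\le Cs\le CsR_j^2$. For near $j$, it equals
\[
\|\mu^j-\check\mu^j\|^2-\|\mu^{j-1}-\check\mu^j\|^2-2s\ip{\check\mu^j}{r^j},
\]
and \eqref{incr} follows from \eqref{near} and from \eqref{fej} applied to $(\hat u^j,\check\mu^j)$.

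Now $sR_j^2\le4\gamma sD_j$ and $s\|r^j\|\le\sqrt{2\gamma}\sqrt{\theta D_j}$. Summing \eqref{incr} and using \eqref{window}, we obtain
\[
\|\mu^k\|^2\le C(\gamma s+\sqrt\gamma)\le C\gamma\sqrt{s/\omega}\le\gamma\eta/16
\]
for large $\omega$. This completes the induction.

By \eqref{TQ}, \eqref{ind} and \eqref{sumD}, Lemma \ref{lem:count} applies with $k_1=\infty$ and $\Delta=C$. For large $\omega$ we have $M\le5$, so part (iii) gives the rate. Part (ii) gives the count, since $\res(u^k,\tilde\mu^k)\le R_k$ and $k_0\le2\gamma/s$.
\end{proof}

The constant hidden in $O(\cdot)$ may depend on the trajectory, which can pass arbitrarily close to a saddle point. The bound on the number of iterations is uniform. We now remove the need to know $\omega_0$.

\begin{thm}\label{thm:adapt}
Let Assumptions \ref{A1}--\ref{A4} hold. From any starting point, Algorithm \ref{alg2} restarts finitely often and then converges R-linearly to a KKT pair. For every $\varepsilon>0$, the total number of iterations with $\res(u^k,\tilde\mu^k)>\varepsilon$, over all runs, is at most $C\log(2+1/\varepsilon)$, where $C$ depends only on \eqref{data}.
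\end{thm}

\begin{proof}
Every run satisfies \eqref{par} and \eqref{window}. Enlarge $\omega_0$ so that it exceeds both the initial value of $\omega$ and the constant in \eqref{sumD}. Consider a run with $\omega\ge\omega_0$. Since $N\ge k_0$, induction with \eqref{TQ} and \eqref{ind} shows that the numbers $T_k$ of Algorithm \ref{alg2} satisfy $T_k\ge\min\{V_k,\eta\}\ge0$ for all $k\ge N$. Also $\sum_{j>N}D_j\le\omega$. Such a run never restarts, so $\omega\le2\omega_0$ throughout.

In every run, the iterations after $N$ that pass both tests satisfy the hypotheses of Lemma \ref{lem:count} with $k_0=N$, $\Delta=\omega$ and $\theta=\omega^{-3}$. Part (iii) applies to the last run. By part (ii), each run has at most $N+1+C\omega^4\log(2+\omega/\varepsilon^2)$ iterations with $R_k>\varepsilon$. Summing over the at most $\log_2(2\omega_0)$ runs completes the proof.
\end{proof}

\section{Applications and examples}

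\subsection{Problems that satisfy the assumptions}

We call \eqref{P} \emph{uniformly subtransversal} if there are $\kappa',\delta'>0$ with the following property. For every $(u,\zeta)\in\gph\partial F$ within distance $\delta'$ of $\{(u^*,B^\top\mu^*)\mid(u^*,\mu^*)\in Z\}$, there is $(u',\zeta')\in\gph\partial F$ with
\[
r(u')=0,\qquad\|(u',\zeta')-(u,\zeta)\|\le\kappa'\|r(u)\|.
\]
This is the condition of \cite{LYCM}, written for \eqref{P} and with constants that do not depend on the KKT point. Uniformity is automatic when $Z$ is compact.

\begin{prop}\label{prop:sep}
Under Assumptions \ref{A1} and \ref{A3}, each of the following implies Assumption \ref{A4}:
\begin{enumerate}
\item[(a)] $S$ is finite, or $F$ is convex;
\item[(b)] Assumption \ref{A4}(i) holds and \eqref{P} is uniformly subtransversal;
\item[(c)] \eqref{P} is given by \eqref{lift}, and the conditions \eqref{EB0} and \eqref{small} of \cite{HXCH} hold.
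\end{enumerate}
\end{prop}

\begin{proof}
Case (a) is immediate: for convex $F$, the set $S$ is the solution set and $\Lambda$ is constant on it. We treat (b) and (c) together. Here $C$ denotes constants that are independent of the points and of the number $\Gamma$ below.

\emph{Step 1: there is $\epsilon_0>0$ such that KKT pairs within distance $\epsilon_0$ of each other have equal values.} In case (b) this is assumed. In case (c), \cite[Lemma 4.2 and (4.3)]{HXCH} give, for every $w$ and every $w^*\in W^*$,
\[
\ip{w-w^*}{d_\beta(w)}\ge\big(1-\tfrac12\beta\|A\|\big)\|E_\beta(w)\|^2+\beta\ip{x-x^*}{\xi-\xi^*}.
\]
By weak monotonicity, the last term is at least $-\frac{\beta c}{1-2\beta c}\|w-w^*\|^2$. Let $w$ be the midpoint of $w_1,w_2\in W^*$. Averaging the inequality over $w^*=w_1,w_2$ yields
\[
\big(1-\tfrac12\beta\|A\|\big)\|E_\beta(w)\|^2\le\frac{\beta c}{1-2\beta c}\cdot\frac{\|w_1-w_2\|^2}4.
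\]
By \eqref{EB0} and \eqref{small}, there are $\epsilon_1>0$ and $\vartheta<1$ such that, if $\|w_1-w_2\|\le\epsilon_1$, some $w_3\in W^*$ satisfies $\|w_3-w\|^2\le\vartheta\|w_1-w_2\|^2/4$. Then
\[
\|w_1-w_3\|^2+\|w_3-w_2\|^2\le\tfrac{1+\vartheta}2\|w_1-w_2\|^2.
\]
Let $\Theta$ be the supremum of $|f(x_1)-f(x_2)|/\|w_1-w_2\|^2$ over distinct such pairs, where $x_i$ is the primal point of $w_i$. It is finite by \eqref{valS}, and the last display gives $\Theta\le\frac{1+\vartheta}2\Theta$. So the values agree.

\emph{Step 2: a test point.} Let $u^*\in S$ and $(u',\mu')\in Z$, with $F(u^*)\le F(u')$ and $d=\|u'-u^*\|>0$. For $\Gamma\ge1$, put
\[
\ell(u)=F(u)-\ip{\mu'}{r(u)}+\Gamma d\,\|r(u)\|.
\]
Let $v$ minimize $\ell+c\|\cdot-u^*\|^2$, and put $t=\|v-u^*\|$. Strong convexity gives
\begin{equation}\label{test}
\ell(v)+\tfrac{3c}2t^2\le F(u^*)\le F(u'),
\end{equation}
whereas \eqref{wc} gives $\ell(v)\ge F(u')-ct^2-cd^2+\Gamma d\|r(v)\|$. Hence $t\le\sqrt2\,d$ and $\|r(v)\|\le cd/\Gamma$. By optimality, there is $\pi$ with
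\[
\|\pi-\mu'\|\le\Gamma d,\qquad\zeta:=B^\top\pi-2c(v-u^*)\in\partial F(v).
\]
We claim that $t\le Cd/\sqrt\Gamma$ whenever $\Gamma d$ is small enough.

In case (b), there is $(v',\zeta')\in\gph\partial F$ within $\kappa'\|r(v)\|$ of $(v,\zeta)$ with $B(v'-u^*)=0$. Weak monotonicity between $v'$ and $u^*$ gives
\[
-c\|v'-u^*\|^2\le\ip{\zeta'}{v'-u^*}\le C\|r(v)\|\,\|v'-u^*\|-2c\|v'-u^*\|^2.
\]
Thus $t\le C\|r(v)\|\le Cd/\Gamma$.

In case (c), \eqref{small} gives $(\tau\beta c)^2\le\beta c(1-2\beta c)\le(1-\beta c)^2/4$. Write $v=(x,y)$, $\zeta=(\xi,\xi_\X)$, $\pi=a(\lambda,\nu)$ and $w=(x+\beta\xi,\lambda)$. By \eqref{Eres}, $\|E_\beta(w)\|\le2\sqrt2\,\beta ct+C\|r(v)\|$. So \eqref{EB0} provides $(\hat u,\hat\mu)\in Z$, with $\hat u=(\hat x,\hat x)$, such that
\[
\|x-\hat x\|\le\frac{\tau\|E_\beta(w)\|}{1-\beta c}\le\sqrt2\,t+C\|r(v)\|,\qquad\|\hat\mu-\pi\|\le Cd.
\]
By Step 1, $F(\hat u)=F(u')$. Since $\iota_\X$ is convex, only $x$ enters the quadratic term of \eqref{wc}, and
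\[
\ell(v)\ge F(\hat u)+\ip{\hat\mu-\mu'}{r(v)}+\Gamma d\|r(v)\|-\tfrac c2\|x-\hat x\|^2\ge F(u')-ct^2-Cd\|r(v)\|.
\]
Comparison with \eqref{test} gives $t^2\le Cd\|r(v)\|\le Cd^2/\Gamma$. The claim is proved.

\emph{Step 3: halving the distance.} By the claim, $\res(v,\pi)\le Cd/\sqrt\Gamma$. Fix $\Gamma$ large and then $\sigma$ small. For $d\le\sigma$, Assumption \ref{A3} and Step 1 yield $(u'',\mu'')\in Z$ with
\[
\|u''-u^*\|\le d/2,\qquad\|\mu''-\mu'\|\le(\Gamma+1)d,\qquad F(u'')=F(u').
\]
Repeat the construction from $(u'',\mu'')$, stopping if $u^*$ is reached. The pairs converge to some $(u^*,\mu^*)\in Z$ with $\|\mu^*-\mu'\|\le2(\Gamma+1)d$, and \eqref{valS} gives $F(u^*)=F(u')$. Any two points of $S$ can be ordered by their values, so Assumption \ref{A4}(i) holds. The requirement $F(u^*)\le F(u')$ is then met in both orders, and (ii) holds with $K=2(\Gamma+1)$.
\end{proof}

\begin{cor}\label{cor}
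In each of the following cases, the conclusions of Theorems \ref{thm:main} and \ref{thm:adapt} hold under Assumptions \ref{A1} and \ref{A2} alone.
\begin{enumerate}
\item[(i)] In \eqref{P0}, every $f_i$ is piecewise linear-quadratic and every $\X_i$ is polyhedral.
\item[(ii)] In \eqref{P}, $F=F_0-\ip{v}{\cdot}$ with $F_0$ semialgebraic, and $(v,q)$ lies outside a null set determined by $F_0$ and $B$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) The graph of $\partial F$ is a finite union of polyhedra \cite[Proposition 12.30]{RW}. By Robinson's theorem \cite{Rob}, a set-valued map $\mathcal P$ with such a graph has constants $\kappa,\delta>0$ such that every point of $\mathcal P(z)$ is within $\kappa\|z\|$ of $\mathcal P(0)$ whenever $\|z\|\le\delta$. For the inverse of the KKT map, this is Assumption \ref{A3}. For $z\mapsto\{(u,\zeta)\in\gph\partial F\mid r(u)=z\}$, it gives uniform subtransversality.

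The set $S$ is a finite union of polyhedra. On each of them $F$ is constant, as one sees by subdividing a segment and using \eqref{valS}. Disjoint polyhedra are a positive distance apart, so Assumption \ref{A4}(i) holds. Proposition \ref{prop:sep}(b) now applies.

(ii) We use the standard dimension argument; compare \cite{DIL}. The set
\[
\{(v,q,u,\mu)\mid v+B^\top\mu\in\partial F_0(u),\ Bu=q\}
\]
is semialgebraic. It has the same dimension as the space of pairs $(v,q)$, because the proximal map parametrizes $\gph\partial F_0$. By $C^1$ cell decomposition \cite{vdD}, over a neighborhood of almost every $(v,q)$ it is a finite, possibly empty, union of graphs of $C^1$ maps. At such $(v,q)$ the set $Z$ is finite, so Assumption \ref{A4} holds. Any pair $(u,\mu)$ with finite residual is a KKT pair for data at distance $\res(u,\mu)$ from $(v,q)$. Since the finitely many maps are locally Lipschitz, Assumption \ref{A3} follows.
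\end{proof}

Case (i) includes indefinite quadratic programs over polytopes, and any combination of $\ell_1$, Huber, hinge, SCAD and MCP terms under linear coupling.

\subsection{Three examples}

\begin{exam}[DDRSM diverges]\label{ex1}
Consider $\min\{-x^2/2\mid x=0\}$ with $\X=\R$, which is covered by Corollary \ref{cor}(i). The proximal map is well defined for $\beta\in(0,1)$. Here $w=((1-\beta)x,\lambda)$, and $d_\beta(w)=Jw$ with
\[
J=\begin{pmatrix}-\beta&-\beta\\ \beta^2+\frac\beta{1-\beta}&\beta^2\end{pmatrix},\qquad\operatorname{tr}J=\beta^2-\beta<0,\qquad\det J=\frac{\beta^2}{1-\beta}>0.
\]
Both eigenvalues have negative real part, so there is $H\succ0$ with $HJ+J^\top H=-I$. Since $\alpha_k>1/2$ \cite[Lemma 4.1]{HXCH}, the iteration \eqref{DDRSM} satisfies $\|w^{k+1}\|_H^2\ge\|w^k\|_H^2+\frac\rho2\|w^k\|^2$. It diverges for every $\beta\in(0,1)$, every $\rho>0$ and every $w^0\ne0$.
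\end{exam}

\begin{exam}[Subtransversality is not needed]\label{ex2}
In \eqref{P}, let $F(x,y)=|y-x^2|+2x^2-y^2$ and $r(x,y)=y$. The function $F+y^2$ is convex and nonnegative, which gives the weak convexity and the lower bound. The subgradients of $F$ are $((4-2p)x,\ p-2y)$ with $p\in\partial|\cdot|(y-x^2)$. Hence $Z=\{(0,0)\}\times[-1,1]$, and Assumption \ref{A4} is trivial. Since $4-2p\ge2$, Assumption \ref{A3} holds globally. Both theorems therefore apply.

On the other hand, take $u=(x,x^2)$ with $x\ne0$ small, and $\zeta=(4x,-2x^2)$, so that $\|r(u)\|=x^2$. A feasible point $((x',0),\zeta')$ of $\gph\partial F$ has $x'=0$ or $\zeta'_2=-1$. Its distance from $(u,\zeta)$ is at least $|x|$, so subtransversality fails at the origin.
\end{exam}

\begin{exam}[Assumption \ref{A4}(ii) cannot be dropped]\label{ex3}
In \eqref{P}, let $r(x,y)=y$ and
\[
F(x,y)=\max_{p_1^2+p_2^2\le1}\big\{p_2y-\tfrac12(x-p_1)^2\big\}+\iota_{[-2,2]}(x).
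\]
This function is $1$-weakly convex and bounded below. A point $p$ of the disk is a maximizer if and only if $(x-p_1,y)=tp$ for some $t\ge0$, with $t=0$ unless $\|p\|=1$. The subgradients of the maximum are the corresponding vectors $(p_1-x,p_2)$. Thus
\[
Z=\{(x,0,\mu)\mid x^2+\mu^2\le1\}\cup\{(\pm2,0,0)\}.
\]
For $|x|<2$, the residual equals the distance to a KKT pair $(p_1,0,p_2)$. For $|x|=2$ we have $t\ge1$ and so $|p_2|\le|y|$, and the distance to $(x,0,0)$ is at most three times the residual. Hence Assumptions \ref{A1}--\ref{A3} and \ref{A4}(i) hold. The map $\Lambda$ is only H\"older continuous at $x=\pm1$.

We show that for all $\gamma>1$ and $0<s<\gamma$, some trajectory of Algorithm \ref{alg1} converges, but not linearly. Let $h(x,\mu)=x^2+\mu^2-1$ and $U=\{(x,\mu)\mid x>0,\ \mu>0,\ h>0\}$. Each point of $U$ has a unique representation
\[
x=(1+t-t/\gamma)p_1,\qquad\mu=(1+\gamma t)p_2,\qquad t>0,\quad\|p\|=1.
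\]
Define $\Psi(x,\mu)=\big((1+t)p_1,\ (1+(\gamma-s)t)p_2\big)$. By \eqref{opt}, this is one iteration, with new $y$ equal to $tp_2$, as long as $(1+t)p_1\le2$. The map $\Psi:U\to U$ is continuous, it strictly increases $x$ and strictly decreases $\mu$, and it moves points by $O(h)$. As $(x,\mu)$ tends to a point $\bar p$ of the unit circle,
\begin{equation}\label{ratio}
\frac{h(\Psi(x,\mu))}{h(x,\mu)}\longrightarrow1+\frac{\bar p_1^2/\gamma-s\bar p_2^2}{(1-1/\gamma)\bar p_1^2+\gamma\bar p_2^2}.
\end{equation}

Let $U_1$ be the set of points whose orbit enters $\{x^2>\gamma s\mu^2\}$. Let $U_2$ be the set of points whose orbit converges to some $\bar p$ on the circle with $\bar p_1^2<\gamma s\bar p_2^2$. The set $U_1$ is open and nonempty. So is $U_2$: near such a $\bar p$, the value $h$ contracts by \eqref{ratio} and the steps are $O(h)$, so nearby orbits are trapped. The two sets are disjoint because $x/\mu$ increases. Since $U$ is connected, some point lies in neither.

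The orbit of this point is monotone and satisfies $x^2\le\gamma s\mu^2$, so it converges to a point $\bar p$ with positive coordinates. As $\Psi$ has no fixed point, $\bar p$ lies on the circle, and necessarily $\bar p_1^2=\gamma s\bar p_2^2$. We have $x\le1$ along the orbit, so it is a trajectory of Algorithm \ref{alg1}. By \eqref{ratio}, the ratio of consecutive values of $h$ tends to $1$, so the convergence is not R-linear. A tail of this trajectory starts arbitrarily close to the bounded set $Z$. Hence Theorem \ref{thm:main} fails without Assumption \ref{A4}(ii).
\end{exam}

\section{Conclusion}

For linearly constrained multi-block weakly convex problems with a penalized objective bounded below, a KKT error bound and a separation condition give linear convergence of a single-loop parallel method from any starting point. The size of the error bound constant affects the parameters and the rate, but it does not restrict the class of problems, and the parameters can be found adaptively. This extends the local theorem of Hu \emph{et al.} \cite{HXCH}, whose hypotheses imply the separation condition. Some change to DDRSM is unavoidable, and the multiplier part of the separation condition cannot be dropped for Algorithm \ref{alg1}. We do not know whether another first-order method can dispense with it.

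\end{document}
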